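# Handoff from Hindsight: Sharp Guarantees for the Censored Likelihood under an Arbitrary Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

What does a router learn from handoff windows marked by a teacher who has already seen how the episode ends? TACIT-Switch fits such windows as interval-censored data, although the teacher need not satisfy the assumptions behind that likelihood. We prove a decision guarantee that needs none of them. Consider the population maximizer of the likelihood over nondecreasing online scores. For every teacher and every relative cost of early and late handoff, some threshold on this score incurs at most $e/(e-1)$ times the loss of the best online rule. We determine the sharp constant for each cost ratio: it is $3/2$ for equal costs and tends to $e/(e-1)$ at the extremes. Exact labels from a correctly specified model already approach the worst case, so hindsight and informative censoring do not worsen it. The bound extends to any fitted score with a term for its likelihood gap. With a correct incidence model, the full mixture-cure score achieves a sharp factor of two without tuning. In contrast, replacing each window by a recommended checkpoint can raise the miss probability from nearly zero to nearly one.

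## 1 Introduction

A permanent handoff moves an unfinished task from a Cheap agent to a Strong one. Its timing can be supervised by executing many candidate handoffs (Matos et al., 2026). TACIT-Switch (Lei and Huang, 2026) avoids this expense. An offline teacher marks a window on a completed Cheap trajectory, a nondecreasing score is fitted by an interval-censored likelihood, and control passes to Strong when the score reaches a tuned threshold.

The usual justification of this likelihood fails in two ways. The window may be informative beyond the fact that it contains a latent time, which violates ignorability (Heitjan and Rubin, 1991). The teacher also sees the future, whereas the score sees only a prefix. Lei and Huang accordingly treat the objective as a working likelihood. Their theorem bounds the distance from the estimator to a local population optimum. We ask whether optimizing this objective leads to good handoffs in the first place.

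Existing theory addresses neighboring questions. Work on coarse data studies when the face-value likelihood is valid (Gill et al., 1997) and how to update probabilities when it is not (van Ommen et al., 2016). Surrogate-risk bounds convert excess training loss into excess classification error (Bartlett et al., 2006). The closest tool is the first-order condition for Turnbull's estimator (Turnbull, 1976; Gentleman and Geyer, 1994), which also characterizes log-optimal portfolios (Bell and Cover, 1988). Together with Cauchy–Schwarz, it shows that if some rule hits the window with probability $p$, a uniformly random threshold hits it with probability at least $p^2$. This gives a factor of two in the style of Cover and Hart (1967), but it does not distinguish early from late errors.

We use the order of time to obtain sharp answers. The main device is to deform the fitted score in one way before a competing rule stops and in another way afterward. The result is still an online score, so it cannot improve on the maximum likelihood.

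Theorem 1 describes the worst-case error curves over all teachers. Theorem 2 gives the exact approximation factor for every cost ratio. Its limiting value is the constant of randomized ski rental (Karlin et al., 1994), and our threshold distribution uses the equalizing idea from that problem. Theorem 3 treats the mixture-cure score, and Proposition 4 separates windows from point labels.

## 2 Problem Formulation and Window Supervision

### 2.1 Handoff rules and timing loss

An episode has checkpoints $1,\dots,H$, and time $H+1$ means no handoff. Let $\mathcal H_t$ be everything the router has observed by checkpoint $t$, including the task. A *rule* is a time $\sigma\in\{1,\dots,H+1\}$ such that $\mathcal H_t$ determines whether $\sigma\le t$.

Each record carries a window $W=[a,b]$, where $1\le a\le b\le H+1$. An *instance* is any joint distribution of trajectories and windows. In particular, $W$ may depend on the whole trajectory and on information the router never sees. Transcripts have bounded length, so we work on a finite probability space and discard null outcomes.

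A rule can be early or late. For a cost weight $\lambda\in(0,1)$, define

$$
p_-(\sigma)=\mathbb P(\sigma<a),\qquad p_+(\sigma)=\mathbb P(\sigma>b),
$$

$$
J_\lambda(\sigma)=\lambda p_-(\sigma)+(1-\lambda)p_+(\sigma),\qquad J_\lambda^\star=\min_\sigma J_\lambda(\sigma).
$$

The minimum is over all rules, and the minimizer may change with $\lambda$.

Graded penalties can be encoded as windows. Suppose a record has a nonincreasing penalty $d_-(t)\in[0,1]$ and a nondecreasing penalty $d_+(t)\in[0,1]$ with a common zero. Draw an independent uniform $\xi\in(0,1)$ and set $W=\{t:\max(d_-(t),d_+(t))<\xi\}$. Then $p_\pm(\sigma)=\mathbb E\,d_\pm(\sigma)$.

### 2.2 Scores and the working likelihood

A *score* is a sequence $0=F_0\le F_1\le\dots\le F_{H+1}=1$ in which $F_t$ is a function of $\mathcal H_t$. Its threshold rules are

$$
\tau_\alpha=\min\{t:F_t\ge\alpha\},\qquad 0<\alpha\le1.
$$

Short episodes are padded to length $H$. Scores stay constant on the padding, rules do not stop there, and no window lies entirely within it. All our constructions respect this convention.

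Write $L=F_{a-1}$, $U=F_b$ and $D=U-L$. The rule $\tau_\alpha$ is early exactly when $L\ge\alpha$, and late exactly when $U<\alpha$. The working log-likelihood and the *likelihood gap* are

$$
\mathcal L(F)=\mathbb E\log D,\qquad \Delta(F)=\max_{F'}\mathcal L(F')-\mathcal L(F).
$$

The maximum is over all scores. It is finite and is attained by compactness. We call a score with $\Delta(F)=0$ a *maximizer*.

The timing component of TACIT-Switch is the score $F_t=F_{\beta,s}(R(t)\mid x)$, a log-normal distribution function evaluated at cumulative risk $R(t)$. Its log-likelihood is $\mathcal L$ on the records where the paired Strong rollout succeeds, encoded as in Table 1. A discrete-time hazard model also defines a score.

**Table 1.** Paired-Strong-success records as windows.

| Record | Window | Likelihood factor $D$ |
|---|---|---|
| Cheap fails, range marked | $[a,b]\subseteq[1,H]$ | $F_b-F_{a-1}$ |
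| Cheap succeeds | $\{H+1\}$ | $1-F_H$ |
| Cheap fails, time missing | $[1,H+1]$ | $1$ |

We call an instance *classical* if it comes from this model with exact labels. Each task has one trajectory, a threshold $\kappa$ with $\log\kappa\sim\mathcal N(0,1)$ is drawn independently of the task, and $W$ consists of the first checkpoint with $R(t)\ge\kappa$. If there is no such checkpoint, then $W=\{H+1\}$.

## 3 Guarantees: Error Curves, Tuning, and Deployment

### 3.1 Worst-case error curves

We first compare all thresholds of a maximizer with one competing rule. The comparison is governed by a single random interval on the score scale.

**Theorem 1 (Reduction to classical instances).** *Let $F$ be a maximizer for any instance, and let $\sigma$ be any rule. There is a finitely supported random pair $0\le X\le Y\le1$ with*

$$
\mathbb E(1-Y)=p_-(\sigma),\qquad \mathbb EX=p_+(\sigma),
$$

*such that, for every $\alpha\in(0,1]$,*

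$$
\begin{aligned}
p_-(\tau_\alpha)&\le 1-\alpha-\mathbb E\big[(Y-\alpha)\,\mathbb I\{X<\alpha\le Y\}\big],\\
p_+(\tau_\alpha)&\le \alpha-\mathbb E\big[(\alpha-X)\,\mathbb I\{X<\alpha\le Y\}\big].
\end{aligned}
\tag{1}
$$

*Conversely, fix any finitely supported pair $0\le X\le Y\le1$ and any $\delta>0$. There is a classical instance whose unique maximizer attains both bounds in (1) to within $\delta$ for every $\alpha$, and in which some rule has $p_-\le\mathbb E(1-Y)$ and $p_+\le\mathbb EX$.*

Thus any teacher can be replaced by a classical one for which the competitor does no worse and, up to $\delta$, every threshold does no better. The theorem also gives the threshold a meaning that survives misspecification: $\tau_\alpha$ is late with probability at most $\alpha$ and early with probability at most $1-\alpha$. Appendix A contains the proof.

### 3.2 Cost-sensitive threshold selection

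Let $k=\max(\lambda,1-\lambda)/\min(\lambda,1-\lambda)$ be the cost ratio. For $r>1$, put $z=(1-1/r)^{1/k}$ and

$$
\Psi(w)=(2r-1)w-kr(1-z)+(r-1)w^{-k}\{k-(k+1)w\}.
$$

Call $r$ *admissible* if $\Psi\ge0$ on $[z,1]$, and let $r_\lambda$ be the infimum of the admissible values.

**Theorem 2 (Sharp price of the working likelihood).** *For every instance, every $\lambda\in(0,1)$ and every score $F$ with finite gap,*

$$
\min_\alpha J_\lambda(\tau_\alpha)\le r_\lambda J_\lambda^\star+7\sqrt{J_\lambda^\star\,\Delta(F)}+6\Delta(F).
\tag{2}
$$

*For every $r\in(1,r_\lambda)$, there is a classical instance whose maximizer has $\min_\alpha J_\lambda(\tau_\alpha)>rJ_\lambda^\star$. Moreover,*

$$
r_{1/2}=\frac32,\qquad \sup_\lambda r_\lambda=\lim_{\lambda\to0}r_\lambda=\lim_{\lambda\to1}r_\lambda=\frac e{e-1}.
$$

One maximizer therefore serves all cost ratios to within a factor of $1.582$, whatever the horizon and the window widths. For a parametric score fitted on finite data, $\Delta(F)$ collects the approximation, estimation and optimization errors. Appendix B proves the theorem and the following consequence.

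**Corollary.** *For every maximizer and every rule $\sigma$, a random choice between two thresholds has early and late probabilities at most $e/(e-1)$ times the respective probabilities of $\sigma$. No smaller constant has this property.*

### 3.3 The mixture-cure score without tuning

TACIT-Switch multiplies its timing score by an estimate of the probability that Strong succeeds from the start. Let $B$ indicate that success. We now include the records with $B=0$ and give them the window $\{H+1\}$, so any handoff on them counts as early.

**Theorem 3 (Factor two for the deployed score).** *Suppose that $\mathbb P(B=1\mid\mathcal H_H)=\pi>0$, where $\pi$ is a function of the task. Suppose also that each window is contained in $[1,H]$ or equals $\{H+1\}$. Let $F$ maximize $\mathbb E[\log D\mid B=1]$ over all scores. Let $\widehat\tau$ be the first $t\le H$ with $\pi F_t\ge\lambda$, or $H+1$ if there is none. Then*

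$$
\max\{\lambda p_-(\widehat\tau),\ (1-\lambda)p_+(\widehat\tau)\}\le J_\lambda^\star .
$$

*In particular, $J_\lambda(\widehat\tau)\le2J_\lambda^\star$. For every $\lambda$, the factor two is sharp for this rule.*

The cost weight can thus serve directly as the threshold. The first hypothesis holds when the two rollouts are independent given the task and the incidence model is correct. The second excludes missing teacher times. The proof is in Appendix C.

## 4 Controlled Examples

### 4.1 Loss under correct specification

Two equally likely tasks explain the factor $3/2$. On the first, half of the label probability lies at the first time. On the second, half lies at the last time. The remainder is spread thinly in both cases. A rule that chooses the heavy time on each task misses with probability $1/2$. A common threshold can select only one of the two heavy times, so it misses with probability nearly $3/4$.

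The lower bounds in Theorem 2 use only classical instances. They therefore apply to every fitting method that returns the true timing distribution when the model is correct. Among such methods, the working likelihood has the best possible worst-case factor.

A method that gives up this consistency can do better. Replacing $F_b-F_{a-1}$ by $F_b(1-F_{a-1})$ yields binary isotonic regression on the tree of prefixes, whose level sets are known to be optimal for all cost weights at once (Jordan et al., 2019). That fit no longer estimates the timing distribution.

### 4.2 Windows versus recommended checkpoints

Lei and Huang train on a recommended checkpoint in some studies and on the full window in others. Their direct comparison did not separate the two encodings. With hindsight, the difference can be almost total.

**Proposition 4 (Failure of point labels).** *For every $H\ge2$ and $\eta\in(0,1)$, there is an instance with windows of at most two checkpoints, and a recommended time inside each, such that:*

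1. *every maximizer fitted to the windows has a threshold that misses the window with probability at most $3\eta/2$;*
2. *every maximizer fitted to the recommended times misses the window with probability at least $(1-\eta)\{1-1/(H-1)\}$ at every threshold.*

The teacher in this example recommends the step just before Cheap's first visible error. The point likelihood then gives the score no reason to react to the error itself. Appendix D gives the construction.

## 5 Conclusion and Limitations

The censored likelihood can be justified as a decision criterion without a model of the teacher. Its maximizer is within $e/(e-1)$ of the best online rule for every weighting of early and late errors. This price is already present with exact labels and a correct model.

The loss measures agreement with the windows. It measures task success only insofar as the windows identify useful handoffs. A restrictive parametric family can have a large likelihood gap, in which case (2) says little. Finally, for the mixture-cure score with task-dependent $\pi$ and a tuned threshold, our results place the worst-case factor between $e/(e-1)$ and $2$ but do not determine it.

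### Reproducibility statement

The results are mathematical and use no experiments. The appendices contain complete proofs.

## A Proof of Theorem 1

Throughout the appendices, the competing rule $\sigma$ defines the events

$$
S_-=\{\sigma<a\},\qquad S_0=\{\sigma\in W\},\qquad S_+=\{\sigma>b\}.
$$

### A.1 First-order conditions

A maximizer has $D>0$ everywhere. Define a measure by $\nu(A)=\mathbb E[\mathbb I_A/D]$. For any rule $\rho$ and $\varepsilon\in[0,1]$, the sequence $(1-\varepsilon)F_t+\varepsilon\mathbb I\{\rho\le t\}$ is a score. Differentiating its log-likelihood at $\varepsilon=0$ gives

$$
\nu(\rho\in W)\le1.
\tag{3}
$$

Taking $\rho=\tau_u$ shows that $u\mapsto\nu(L<u\le U)$ is at most one. This is a left-continuous step function with integral $\mathbb E[D/D]=1$. Hence

$$
\nu(L<u\le U)=1\qquad\text{for all }u\in(0,1].
\tag{4}
$$

### A.2 Construction of the random interval

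Put $m=1-\nu(S_0)$ and $f_\pm(u)=\nu(S_\pm,\ L<u\le U)$. Define

$$
m_+(u)=f_+(u)-\nu(S_0,\ L\ge u),\qquad m_-(u)=f_-(u)-\nu(S_0,\ U<u).
$$

Equation (4) gives $m_+(u)+m_-(u)=m$.

For $u\le v$, consider the rule $\rho=\max\{\tau_u,\min(\sigma,\tau_v)\}$.

- On $S_+$, it hits $W$ exactly when $\tau_v$ does.
- On $S_-$, it hits $W$ exactly when $\tau_u$ does.
- On $S_0$, it misses exactly when $U<u$ or $L\ge v$. These two events are disjoint.

Thus (3) reads $m_+(v)+m_-(u)\le m$, so $m_+(v)\le m_+(u)$. The same calculation for $\min(\sigma,\tau_u)$ gives $m_+(u)\le m$. For $\max(\sigma,\tau_u)$ it gives $m_-(u)\le m$, that is, $m_+(u)\ge0$.

So $m_+$ is a nonincreasing, left-continuous step function with values in $[0,m]$. There is therefore a finitely supported measure $\mu$ on $[0,1]$, of mass $m$, with $\mu([u,1])=m_+(u)$ for all $u\in(0,1]$.

Let the law of $(X,Y)$ be the sum of two measures: the image of $\nu|_{S_0}$ under $(L,U)$, and the image of $\mu$ under $u\mapsto(u,u)$. The total mass is one, and

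$$
\mathbb P(X\ge u)=f_+(u),\qquad \mathbb P(Y<u)=f_-(u).
$$

Since $\int_0^1f_\pm=\mathbb P(S_\pm)$, integration gives the two required means.

Integrating (4) over $(\alpha,1]$ and over $(0,\alpha]$ gives

$$
\begin{aligned}
1-\alpha&=\mathbb P(L\ge\alpha)+\int(U-\alpha)\,\mathbb I\{L<\alpha\le U\}\,d\nu,\\
\alpha&=\mathbb P(U<\alpha)+\int(\alpha-L)\,\mathbb I\{L<\alpha\le U\}\,d\nu.
\end{aligned}
$$

Restricting the two nonnegative integrals to $S_0$ proves (1), because pairs with $X=Y$ contribute nothing to the expectations there.

### A.3 The converse

Let the task be the value of $(X,Y)$. For each task, partition $(0,1]$ into finitely many left-open, right-closed cells. Make $(X,Y]$ one cell if $X<Y$, and give all other cells length at most $\delta$.

List the cells in order as $(F_{t-1},F_t]$, $1\le t\le H+1$, inserting empty cells at the beginning so that all tasks share one $H$. Then $F_H<1$. Set $R(t)=\exp\Phi^{-1}(F_t)$ for $t\le H$, where $\Phi$ is the standard normal distribution function and $R(t)=0$ if $F_t=0$.

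In the resulting classical instance, $F$ is the conditional distribution function of the label. By Gibbs' inequality it is the unique maximizer.

Given the task, stopping at $t$ is early with probability $1-F_t$ and late with probability $F_{t-1}$. For $\tau_\alpha$, these probabilities equal $1-Y$ and $X$ if $X<\alpha\le Y$. Otherwise they are within $\delta$ of $1-\alpha$ and $\alpha$. Averaging over tasks attains (1) to within $\delta$.

Finally, let $\sigma$ select a cell whose closure contains $[X,Y]$. Its conditional error probabilities are at most $1-Y$ and $X$. ∎

## B Proof of Theorem 2

### B.1 Deforming a score at a stopping time

**Lemma 5.** *Let $F$ be a score and $\sigma$ a rule. Let $h_0\le h_1$ be $2$-Lipschitz functions on $[0,1]$, possibly depending on the task, with $h_0(0)=h_1(1)=0$. For $0\le\varepsilon\le1/2$,*

$$
F^\varepsilon_t=\begin{cases}F_t+\varepsilon h_0(F_t),&t<\sigma,\\ F_t+\varepsilon h_1(F_t),&t\ge\sigma\end{cases}
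$$

*is a score. It gives $W$ the mass $D+\varepsilon N$, where*

$$
N=\begin{cases}
h_1(U)-h_1(L)&\text{on }S_-,\\
h_1(U)-h_0(L)&\text{on }S_0,\\
h_0(U)-h_0(L)&\text{on }S_+.
\end{cases}
$$

*Proof.* The value $F_t^\varepsilon$ is determined by $\mathcal H_t$. Both maps $u\mapsto u+\varepsilon h_i(u)$ are nondecreasing, and the second dominates the first, so $F^\varepsilon$ is nondecreasing. Its endpoints are $0$ and $1$ because $1\le\sigma\le H+1$. Evaluating at $a-1$ and $b$ gives $N$. ∎

### B.2 A distribution of thresholds

For a continuous distribution function $G$ on $[0,1]$ with $G(0)=0$, write

$$
\ell(x,y)=\lambda G(x)+(1-\lambda)\{1-G(y)\},\qquad g(u)=\ell(u,u).
$$

A threshold drawn from $G$ has expected loss $\ell(L,U)$ on a given record.

**Lemma 6.** *If $r$ is admissible, some such $G$ satisfies, for all $0\le x\le y\le1$,*

$$
\int_0^xg+\int_y^1g+(y-x)\ell(x,y)\le r\{(1-\lambda)x+\lambda(1-y)\}.
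\tag{5}
$$

*Proof.* The reflection $u\mapsto1-u$ exchanges $\lambda$ and $1-\lambda$ in (5), so assume $\lambda\le1/2$. Then $k=(1-\lambda)/\lambda$. For any $r>1$, set

$$
G(u)=\min\big\{1,\ (r-1)\big((1-u)^{-k}-1\big)\big\}.
\tag{6}
$$

This distribution is supported on $[0,1-z]$. Define

$$
\begin{aligned}
K_0(x)&=\int_0^x\{k-(k-1)G\}+(1-x)G(x),\\
K_1(y)&=\int_y^1\{k-(k-1)G\}+ky\{1-G(y)\}.
\end{aligned}
$$

Since $y-x\le\min(1-x,y)$, the left side of (5) is at most $\lambda\{K_0(x)+K_1(y)\}$. It suffices to show that $K_0(x)\le rkx$ and $K_1(y)\le r(1-y)$.

We have $K_0'=k(1-G)+(1-x)G'$. This equals $rk$ below $1-z$ and zero above it. Hence

$$
K_0(x)\le rkx,\qquad\text{with equality for }x\le1-z.
\tag{7}
$$

For $y\ge1-z$, we have $K_1(y)=1-y$. Otherwise put $w=1-y\in[z,1]$. Using $1-G(y)=r-(r-1)w^{-k}$ and $(r-1)z^{-k}=r$, we obtain

$$
K_1(y)=w+(k-1)r(w-z)-rz+(r-1)w^{1-k}+k(1-w)\{r-(r-1)w^{-k}\}.
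$$

Collecting terms gives

$$
r(1-y)-K_1(y)=\Psi(1-y)\qquad(0\le y\le1-z).
\tag{8}
$$

Admissibility makes this nonnegative. ∎

Identities (7) and (8) hold for every $r>1$, admissible or not.

### B.3 The value $e/(e-1)$ is always admissible

Take $r=e/(e-1)$ and $t=1/k\in(0,1]$. Then $z=e^{-t}$, and each $w\in[z,1]$ equals $e^{-tv}$ for some $v\in[0,1]$. Substituting $k(1-z)=\int_0^1e^{-ts}ds$ and $k(1-w)=\int_0^ve^{-ts}ds$ yields

$$
\frac{(e-1)\Psi(w)}{w}=1+e-e^v-(e-e^v)\int_0^ve^{t(v-s)}ds-e\int_v^1e^{t(v-s)}ds.
$$

For fixed $v$, the right side is concave in $t\in[0,1]$. At $t=0$ it equals $1-e^v+ve^v\ge0$. At $t=1$ it equals

$$
1-(e-e^v)(e^v-1)\ge1-(e-1)^2/4>0.
$$

It is therefore nonnegative throughout, and $r_\lambda\le e/(e-1)$.

### B.4 The upper bound

Fix an admissible $r\le2$, the distribution $G$ from Lemma 6, and a rule $\sigma$ attaining $J_\lambda^\star$. Set

$$
h_0(u)=\int_0^u\{g-r(1-\lambda)\},\qquad h_1(u)=\int_u^1\{r\lambda-g\}.
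$$

Both functions are $2$-Lipschitz. Inequality (5) says that

$$
h_1(y)-h_0(x)\ge(y-x)\ell(x,y)\qquad(x\le y).
\tag{9}
$$

In particular $h_0\le h_1$, so Lemma 5 applies.

Let $j=\lambda\mathbb I_{S_-}+(1-\lambda)\mathbb I_{S_+}$ and $Z=\ell(L,U)-rj$. We claim that $N\ge DZ$ on every record. On $S_0$, this is (9). On $S_-\cup S_+$, we have $N=\int_L^U(g-rj)$, and $g(u)\ge\ell(L,U)$ for $L\le u\le U$. This proves the claim.

Write $\Delta=\Delta(F)$. Since it is finite, $D>0$. For $0<\varepsilon\le1/4$ we have $\varepsilon Z\ge-1/2$, and so

$$
\Delta\ge\mathcal L(F^\varepsilon)-\mathcal L(F)\ge\mathbb E\log(1+\varepsilon Z)\ge\varepsilon\mathbb EZ-\varepsilon^2\mathbb EZ^2.
$$

Both $\ell(L,U)$ and $j$ lie in $[0,1]$, so $Z^2\le\ell(L,U)+r^2j\le Z+6j$. Consequently,

$$
(1-\varepsilon)\mathbb EZ\le\Delta/\varepsilon+6\varepsilon J_\lambda^\star.
$$

If $\Delta=0$, let $\varepsilon\downarrow0$. Otherwise take $\varepsilon=\min\{1/4,\sqrt{\Delta/(6J_\lambda^\star)}\}$, read as $1/4$ when $J_\lambda^\star=0$. In either case,

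$$
\mathbb EZ\le\tfrac43\Big(2\sqrt{6J_\lambda^\star\Delta}+4\Delta\Big)\le7\sqrt{J_\lambda^\star\Delta}+6\Delta.
$$

Finally, $\mathbb EZ=\int J_\lambda(\tau_\alpha)\,dG(\alpha)-rJ_\lambda^\star$. Bounding the minimum by the average and taking the infimum over admissible $r$ proves (2).

### B.5 The lower bound

Let $\lambda\le1/2$, and let $r>1$ be inadmissible. We construct a classical instance with $\min_\alpha J_\lambda(\tau_\alpha)>rJ_\lambda^\star$.

Take $G$ from (6). By (8) and continuity, some $y\in(0,1-z)$ has $K_1(y)>r(1-y)$. Define a finite measure $\omega$ on $[0,1-z]$ through its tail

$$
M(u)=\omega([u,1])=\begin{cases}
C(1-u)^{k-1},&0\le u\le y,\\
\{(1-u)/z\}^{k-1}-1,&y<u\le1-z,\\
0,&u>1-z,
\end{cases}
$$

where $C$ is chosen so that $\omega(\{y\})=ky/(1-y)$.

Give the pair $(0,y)$ weight one, and weight the pairs $(x,1)$ by $\omega(dx)$. We measure losses in units of $\lambda$ and normalize the weights at the end. By (1), a pair $(X,Y)$ assigns threshold $u$ the loss $1-Y+kX$ if $X<u\le Y$. Otherwise it assigns the loss $c(u)=1+(k-1)u$. The total loss of threshold $u$ is

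$$
\Lambda(u)=(1-y)\mathbb I\{u\le y\}+c(u)\mathbb I\{u>y\}+c(u)M(u)+k\int_{[0,u)}x\,\omega(dx).
$$

This function is constant on $(0,1-z]$:

- On $(0,y)$, its derivative is $(k-1)M+(1-u)M'=0$.
- At $y$, its jump is $ky-(1-y)\omega(\{y\})=0$.
- On $(y,1-z)$, its derivative is $(k-1)(1+M)+(1-u)M'=0$.

It is continuous at $1-z$ and has slope $k-1\ge0$ afterward. Its minimum therefore equals its $G$-average.

Integration by parts shows that the $G$-average loss of $(x,1)$ is $K_0(x)$, and that of $(0,y)$ is $K_1(y)$. Using the equality in (7),

$$
\min_u\Lambda(u)=K_1(y)+rk\int x\,d\omega>r\Big\{1-y+k\int x\,d\omega\Big\}.
\tag{10}
$$

The expression in braces is the weighted total of $1-Y+kX$, which bounds the competitor's loss in the converse of Theorem 1.

To obtain finite support, round each $x$ upward to a fine grid in $[0,1]$. No threshold's loss decreases, because $c(u)\ge ku\ge kx$ whenever $u>x$. The competitor's bound increases by an arbitrarily small amount, so the strict inequality (10) persists. Normalize the weights and apply the converse of Theorem 1 with small $\delta$. This gives the required instance.

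For $\lambda>1/2$, take the finitely supported pair constructed for $1-\lambda$ and replace it by $(1-Y,1-X)$. This reflects the loss curve except at finitely many points. Both curves are left-continuous, so their infima agree. The competitor's bound is unchanged.

### B.6 The constants and the corollary

For $k=1$, we have $w\Psi(w)=(r-1)-(2r-1)w(1-w)$. If $r\le2$, then $1/2\in[z,1]$, so $r$ is admissible exactly when $r\ge3/2$. Thus $r_{1/2}=3/2$.

Now fix $1<r<e/(e-1)$. As $k\to\infty$,

$$
\Psi(1)=r\{1-k(1-z)\}\longrightarrow r\Big(1-\log\frac r{r-1}\Big)<0.
$$

So $r$ is inadmissible for large $k$. Sections B.4 and B.5 then give $r_\lambda>r$. Together with Section B.3, this proves the stated limits and completes the proof of Theorem 2. ∎

For the corollary, the error pairs of random thresholds form a compact polygon. Suppose no point of it is coordinatewise at most $\frac e{e-1}(p_-(\sigma),p_+(\sigma))$. Strict separation gives $\lambda\in[0,1]$ with

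$$
\min_\alpha J_\lambda(\tau_\alpha)>\tfrac e{e-1}J_\lambda(\sigma).
$$

By continuity we may take $\lambda\in(0,1)$, contradicting (2). The required point can be chosen on the boundary of the polygon, where two thresholds suffice. A smaller constant would bound every $r_\lambda$, contradicting Theorem 2. ∎

## C Proof of Theorem 3

Put $u=\lambda/\pi\ge\lambda$. For any rule $\rho$, the hypothesis on $B$ gives

$$
\lambda\,\mathbb P(B=0,\ \rho\le H)=\mathbb E\big[B(u-\lambda)\mathbb I\{\rho\le H\}\big].
$$

Hence $\lambda p_-(\rho)=\mathbb E[Bc_-(\rho)]$ and $(1-\lambda)p_+(\rho)=\mathbb E[Bc_+(\rho)]$, where

$$
c_-(\rho)=\lambda\mathbb I\{\rho<a\}+(u-\lambda)\mathbb I\{\rho\le H\},\qquad c_+(\rho)=(1-\lambda)\mathbb I\{\rho>b\}.
$$

Let $\sigma$ attain $J_\lambda^\star$, and put $c=c_-(\sigma)+c_+(\sigma)$. Then $\mathbb E[Bc]=J_\lambda^\star$, and

$$
c=u\ \text{ on }S_-,\qquad c\ge(u-\lambda)\mathbb I\{b\le H\}\ \text{ on }S_0,\qquad c\ge1-\lambda\ \text{ on }S_+.
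$$

Define $V(v)=\min\{(1-u)v,\ u(1-v)\}$ if $u\le1$, and $V=0$ otherwise. Apply Lemma 5 with $(h_0,h_1)=(0,V)$ and with $(h_0,h_1)=(-V,0)$. Call the resulting variables $N_+$ and $N_-$. Optimality of $F$ gives $\mathbb E[N_\pm/D\mid B=1]\le0$. It therefore suffices to prove, on $\{B=1\}$, that

$$
c_\pm(\widehat\tau)\le c+N_\pm/D.
\tag{11}
$$

If $u>1$, then $\widehat\tau=H+1$ and $N_\pm=0$. We have $c_-(\widehat\tau)=0$ and $c_+(\widehat\tau)=(1-\lambda)\mathbb I\{b\le H\}\le c$, so (11) holds. Assume from now on that $u\le1$, so that $\widehat\tau=\tau_u$.

*Late errors.* We always have $c_+(\widehat\tau)\le1-\lambda$.

- On $S_+$, we have $N_+=0$ and $c\ge1-\lambda$.
- Off $S_+$ with $U<u$, we have $b\le H$, so $c\ge u-\lambda$. Also $N_+\ge V(U)-V(L)=(1-u)D$.
- Off $S_+$ with $U\ge u$, we have $c_+(\widehat\tau)=0$. Here $N_+\ge0$ on $S_0$, and $N_+\ge-uD=-cD$ on $S_-$.

*Early errors.* We always have $c_-(\widehat\tau)\le u$.

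- On $S_-$, we have $N_-=0$ and $c=u$.
- Off $S_-$ with $L\ge u$, we have $N_-\ge V(L)-V(U)=uD$.
- Off $S_-$ with $L<u$, the rule $\widehat\tau$ is not early. The hypothesis on windows gives $c_-(\widehat\tau)\le(u-\lambda)\mathbb I\{b\le H\}$. On $S_0$, this is at most $c$, and $N_-\ge0$. On $S_+$, we have $c+N_-/D\ge(1-\lambda)-(1-u)=u-\lambda$.

This proves (11).

For sharpness, take $\pi=1$ and apply the converse of Theorem 1 to the constant pair $(0,y)$ with $y<\lambda$. Then $J_\lambda(\tau_\lambda)\ge2\lambda(1-\lambda)-\delta$ and $J_\lambda^\star\le\lambda(1-y)$. Let $y\uparrow\lambda$ and $\delta\downarrow0$. ∎

## D Proof of Proposition 4

Let Cheap's first visible error occur at a time $T$ that is uniform on $\{2,\dots,H\}$. A prefix reveals only whether the error has occurred and, if so, when. Independently of $T$, the record is of one of two types:

- With probability $1-\eta$, Cheap fails. The window is $\{T-1,T\}$ and the recommendation is $T-1$.
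- With probability $\eta$, Cheap recovers. The window is $\{H+1\}$ and the recommendation is $H+1$.

The rule $\sigma=T$ misses with probability $\eta$. Theorem 2 at $\lambda=1/2$ gives the first claim.

For the second claim, let $F$ maximize the likelihood of the recommendations. All trajectories with $T>t$ share their prefix at $t$, and hence share a score value $f_t$. The two record types contribute $f_{T-1}-f_{T-2}$ and $1-F_H$.

Holding the score at $f_{T-1}$ from time $T$ through $H$ gives another score. This leaves the first contribution unchanged and strictly increases the second unless the score was already constant there. Since $\eta>0$, every maximizer has $F_t=f_{T-1}$ for $T\le t\le H$.

Fix $\alpha$, and let $t_\alpha$ be the first $t\le H-1$ with $f_t\ge\alpha$, or $\infty$ if there is none. Then $\tau_\alpha=t_\alpha$ when $t_\alpha<T$, and $\tau_\alpha=H+1$ otherwise. The rule hits $\{T-1,T\}$ only if $T=t_\alpha+1$, which has probability at most $1/(H-1)$. Its miss probability is therefore at least $(1-\eta)\{1-1/(H-1)\}$. ∎
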